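\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Structural Error and Global Convergence of Gradient Descent\\ with a Near-Minimal Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Fenchel--Young loss, the gradient norm of a network controls its fitting error as long as the structural matrix, the Gram matrix of the Jacobian, is well conditioned. We prove that gradient descent maintains this conditioning with almost no over-parameterization. Consider a smooth two-layer network of width $m$, initialized at the standard scale, and $n$ random inputs on the sphere in $\R^d$, where $d\le n\le d^2/\mathrm{polylog}\,n$. The labels are fixed independently of the inputs. If $md\ge n\,\mathrm{polylog}\,n$, then the structural matrix of the whole sample stays within a factor $1+o(1)$ of its initial value at every step, and the loss tends to zero geometrically. The parameter count is optimal up to the logarithmic factor. The earlier guarantee for this model required $md\gtrsim n^2$. No independence assumption is made on the gradients.
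\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient descent (GD) fits random labels in experiments once a network has slightly more parameters than there are samples \cite{SJL,OS}. Convergence proofs ask for much more. Qi, Gong and Li \cite{QGL} describe the mechanism through two quantities. Their Theorem~3 bounds the fitting error at one input by the gradient norm at that input and the extreme eigenvalues of a \emph{structural matrix}. Their Theorem~4 bounds those eigenvalues in terms of the number of parameters, assuming that the columns of the Jacobian are independent uniform points of a ball.

\textbf{Motivation}. Two steps separate this description from a convergence theorem. First, GD makes the \emph{sum} of the per-sample gradients small, and the summands may cancel. One therefore needs the structural matrix of the whole sample. Second, trained weights depend on all the data, and \cite{QGL} report that their independence condition may fail once training starts. Oymak and Soltanolkotabi \cite{OS} handle both points for two-layer networks with $md\gtrsim n^2$ parameters, and leave open the gap to the observed threshold $md\gtrsim n$. This paper closes that gap, up to logarithmic factors, for smooth activations such as softplus and labels that are independent of the inputs.

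\textbf{Contribution}. The main result is Theorem~\ref{thm:main}. Its size condition is
\[
d\le n,\qquad d\cdot\min(m,d)\ge n\log^{150}n,
\]
and its remaining hypotheses are listed in Section~\ref{sec:setting}.
\begin{enumerate}
\item With high probability, the structural matrix of the whole sample is comparable to one explicit matrix at \emph{every} GD iterate. In particular, its least eigenvalue is bounded below by a constant. For these networks, this removes the eigenvalue hypothesis and the independence condition of \cite{QGL}.
\item GD converges geometrically to zero loss. For the squared loss, the step size, the rate and the distance travelled have the same order as in \cite{OS}, while the width drops from $n^2/d$ to $(n/d)\,\mathrm{polylog}\,n$. For $n=d^{3/2}$, this is a drop from $d^2$ to about $d^{1/2}$.
\item The result covers several outputs and a class of Fenchel--Young losses that includes softmax cross-entropy with smoothed labels.
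\end{enumerate}

\textbf{Organization}. Section~\ref{sec:related} compares the result with earlier work. Section~\ref{sec:pre} contains notation, lemmas and assumptions. Section~\ref{sec:main} proves the results, and Section~\ref{sec:conclusion} states their limits.

\section{Related Work}\label{sec:related}

The structural matrix of a sample is the empirical neural tangent kernel \cite{JGH}. Later work in the framework of \cite{QGL} bounds the empirical risk in terms of the eigenvalues of such matrices \cite{Qi1,Qi2}. At initialization these eigenvalues are well understood. After a first bound in \cite{SJL}, Montanari and Zhong \cite{MZ} and Bombari, Amani and Mondelli \cite{BAM} showed that $n\,\mathrm{polylog}\,n$ parameters keep the least eigenvalue away from zero, for two-layer and for deep networks respectively. At that size, their consequences for training use an enlarged output scale, which keeps the weights almost fixed \cite{COB}.

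Without this enlargement, the closest result is \cite[Corollary 2.2]{OS}. It treats softplus networks, spherical inputs and $d\le n\le cd^2$, with the initialization used here, and requires $m\gtrsim n^2/d$. For related models, widths of order $n^{3/2}$ \cite{Song} and $n^{5/4}$ \cite{PC} suffice up to logarithms. A recent analysis of Langevin dynamics uses widths at least quadratic in $n$ \cite{Tsi}. These results allow labels that depend on the inputs, which ours does not. Logarithmic width is enough when the dimension is much larger than $n$ \cite{DBP}. Daniely \cite{Dan} attains a near-optimal parameter count for random labels with one large gradient step from an orthogonal initialization. That result fits the signs of the labels, and it requires $\E\sigma'=0$, which excludes softplus. We know of no earlier proof of convergence to zero loss at a near-linear parameter count in the setting of \cite{OS}.

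Several ingredients of our proof come from elsewhere. The estimate at initialization and the final local argument follow \cite{OS,MZ}, and centering the Jacobian appears in \cite{SJL,BAM}. Comparison with a solution of the linearized problem is used in \cite{JT}. Stability of GD under small negative curvature is used in \cite{RK}. Propagating incoherence along the iterates is the theme of \cite{MWCC}, and Lipschitz extension of an algorithm from a good set is used for spin glasses in \cite{HS}. The new point is that stability and small curvature imply each other here, through the rotational symmetry of the problem.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{enumerate}
\item We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The number $[s]_a$ is $s$ clipped to $[-a,a]$.
\item Throughout, $\ell=\log n$ and $\sqrt n\le d\le n$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $B,K,\sigma,\Omega$ from Section~\ref{sec:setting}. We take $n$ large in terms of these. An event is \emph{negligible} if it has probability at most $e^{-c\ell^2}$. A union of $n^C$ such events is negligible.
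\item The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere of $\R^d$. They are the rows of $X$. We put $z_i=\sqrt d\,x_i$, and $z=\sqrt d\,x$ for a generic input. Lipschitz constants of functions of an input refer to $z$.
\item A \emph{$p$-parameter family} of functions is indexed by a subset of a ball of radius $n^C$ in dimension $O(p)$, and is $n^C$-Lipschitz in the index, uniformly over $|z|\le2\sqrt d$. For any fixed $C'$, it has a subfamily of size $e^{O(p\ell)}$ that approximates it within $n^{-C'}$. We call this subfamily a \emph{net}.
\item The Fenchel--Young loss \cite{BMN} is $d_\Omega(q,u)=\Omega(q)+\Omega^*(u)-\ip qu$. We write $\phi=\nabla\Omega^*$.
\end{enumerate}

\subsection{Lemmas}

We use Bernstein's inequality, the Vapnik--Chervonenkis (VC) inequality and the usual norm bounds for subgaussian matrices \cite{Ver}, together with the following results.

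\begin{lemma}[Known results]\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] \cite{Led} Under any product of standard Gaussian measures and uniform measures on $\sqrt d\,S^{d-1}$, a $\kappa$-Lipschitz function $\psi$ satisfies $\Prob(|\psi-\E\psi|\ge\kappa s)\le2e^{-cs^2}$.
\item[(b)] (Kirszbraun) A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
\item[(c)] \cite[Theorem 5.1.1]{Tro} Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$. Then $\E\|Y\|\le2\|\E Y\|+R\log p$. If $\E Y=I$, then $I/2\preceq Y\preceq2I$ with probability at least $1-2pe^{-c/R}$.
\item[(d)] \cite[Lemma 2.1]{BMMP} For $n\le d^2$, with probability at least $1-n^{-2}-2e^{-cn}$,
\[
\|(XX^\top)^{\circ2}-I-\one\one^\top/d\|\lesssim\sqrt n/d .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:net}
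Let $\zeta_1,\dots,\zeta_N$, with $N\le n^C$, be i.i.d.\ uniform on $\sqrt d\,S^{d-1}$ or standard Gaussian in $\R^d$. Fix a $p$-parameter family of centered $1$-Lipschitz functions, where $p\ge d$. Outside a negligible event, every member $\psi$ satisfies
\[
\sum_i\psi(\zeta_i)^2\lesssim N+p\ell,\qquad \sum_i\big(|\psi(\zeta_i)|-\ell/2\big)_+^2\lesssim p\ell .
\]
In particular, $\sum_i(u\cdot\zeta_i)^2\,1\{|u\cdot\zeta_i|>\ell\}\lesssim d\ell$ for all unit vectors $u$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:known}(a) gives $\E e^{c\psi^2}\le2$ and $\E e^{c(|\psi|-\ell/2)_+^2}\le1+1/N$. Apply Markov's inequality to the exponential of each sum, and take a union bound over a net. The event $\max_i|\zeta_i|>2\sqrt d$ is negligible. For the last claim, use $s^2\le4(|s|-\ell/2)^2$ when $|s|>\ell$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $k=\lceil n/d\rceil$. Fix a $kd$-parameter family of centered $1$-Lipschitz maps $G:\R^d\to\R^k$ with $|G|\le\sqrt k$. Outside a negligible event, for all members $G$ and all $v\in\R^n$,
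\[
\Big|\sum_iv_iG(z_i)\Big|^2\lesssim\ell kd\,|v|^2,\qquad
\Big|\sum_iv_i\big(G(z_i)x_i^\top-\E[G(z)x^\top]\big)\Big|^2\lesssim\ell^5k\,|v|^2 .
\]
\end{lemma}
\begin{proof}
The first bound is Lemma~\ref{lem:net} for the functions $u\cdot G$ with $|u|=1$. By duality, the second says that the centered values of $\ip{G(z_i)}{Uz_i}$ have sum of squares $O(\ell^5kd)$ whenever $|U|\le1$.

The $j$th singular value of $U$ is at most $j^{-1/2}$. Grouping the indices dyadically writes $U$ as a sum of $O(\ell)$ matrices $s^{-1/2}P^\top Q$, where $P$ and $Q$ have $s\le k$ rows and operator norm at most one. It suffices to prove the bound $O(s\ell^3kd)$ for $\ip{PG}{Qz}$.

Let $\pi$ be the projection onto the ball of radius $\tau=\ell\sqrt s$ in $\R^s$. Then
\[
\ip{PG}{Qz}=\ip{\pi PG}{\pi Qz}+\ip{PG-\pi PG}{\pi Qz}+\ip{PG}{Qz-\pi Qz}.
\]
The first term is $2\tau$-Lipschitz. By Lemma~\ref{lem:net}, its centered values have sum of squares $O(\tau^2kd\ell)$. The other two terms are at most $\tau(|PG|-\tau)_+$ and $\sqrt k\,(|Qz|-\tau)_+$ in absolute value. The functions $|PG|$ and $|Qz|$ are $1$-Lipschitz, with means $O(\sqrt s)\le\tau-\ell/2$. They form families with $kd$ and $sd$ parameters. By Lemma~\ref{lem:net}, the two terms have sums of squares $O(\tau^2kd\ell)$ and $O(ksd\ell)$. Their expectations are $O(e^{-c\ell^2})$, so centering does not affect these bounds.
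\end{proof}

\subsection{Setting and Basics}\label{sec:setting}

The network has $K$ outputs, fixed output weights $a_j\in\R^K$, and a trained matrix $W\in\R^{m\times d}$ with rows $w_j$:
\[
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma(w_j\cdot x).
\]
The labels are $q_i=\phi(y_i)$, where the matrix of target scores $y\in\R^{n\times K}$ is deterministic. Random labels independent of the inputs and the initialization are covered by conditioning. We run
\[
W_{t+1}=W_t-h\nabla\cL(W_t),\qquad \cL(W)=\sum_{i=1}^nd_\Omega(q_i,f_W(x_i)).
\]
The matrix $W_0$, with rows $w_j^0$, has independent $N(0,1)$ entries and is independent of $X$. Fix $B\ge2$ and assume the following.
\begin{enumerate}
\item[(A1)] We have $d\le n$ and $m\le n^B$. The step size satisfies $n^{-B}\le h\le c_*d/n$ for a small constant $c_*$. Finally,
\[
\eps:=\sqrt{\frac n{d\min(m,d)}}\le\ell^{-75}.
\]
\item[(A2)] The activation $\sigma$ is $C^3$ with $\sigma',\sigma'',\sigma'''$ bounded. For $\zeta\sim N(0,1)$, both $\E\sigma'(\zeta)$ and $\E\sigma''(\zeta)$ are nonzero.
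\item[(A3)] We have $|a_j|\le B$, $|\sum_ja_j|\le B\sqrt m$ and $m^{-1}\sum_ja_ja_j^\top\succeq I/B$.
\item[(A4)] The conjugate $\Omega^*$ is $C^2$ on $\R^K$ with $0\prec\nabla^2\Omega^*\preceq I$, and one of the following holds:
\begin{enumerate}
\item[(a)] $\nabla^2\Omega^*\succeq I/B$, $|y|^2\le Bn$ and $\max_i|y_i|\le B\ell$;
\item[(b)] $\max_i|y_i|\le B$, and each value taken by the $y_i$ is taken at least $n/B$ times.
\end{enumerate}
\end{enumerate}
Softplus, GELU and SiLU satisfy (A2). For $K=1$, balanced signs satisfy (A3). Case (a) contains the squared loss with arbitrary bounded labels and, with high probability, with Gaussian labels. Case (b) contains softmax cross-entropy with smoothed labels and $K+1$ classes of comparable size, once the logits are projected orthogonally to the all-ones vector. Note that $m^{-1/2}\le\eps$ and $d^{-1/2}\le\eps$.

Write $f_i=f_W(x_i)$ and $r_i=\phi(f_i)-q_i$. These are the rows of matrices $F(X,W)$ and $r$. The loss $d_\Omega(q_i,f_i)$ is the Bregman divergence of $\Omega^*$ between $f_i$ and $y_i$. Convexity and smoothness give
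\begin{equation}\label{eq:smooth}
|\phi(u)-\phi(u')|^2\le\ip{\phi(u)-\phi(u')}{u-u'},\qquad |r_i|^2\le2d_\Omega(q_i,f_i)\le|f_i-y_i|^2 .
\end{equation}
The map $\phi$ is monotone and $\nabla^2\Omega^*$ is bounded below on compact sets, so
\begin{equation}\label{eq:mono}
\ip{\phi(u+e)-\phi(u)}e\gtrsim\min(|e|^2,|e|)\qquad\text{when }|u|\lesssim1 .
\end{equation}
In case (a), the left side is $\gtrsim|e|^2$ for all $u$. Take $u=y_i$ and $e=f_i-y_i$. In both cases, $\min(|e|^2,|e|)\lesssim d_\Omega(q_i,f_i)\le\ip{r_i}e$ and $|r_i|\gtrsim\min(|e|,1)$. Put $\Lambda=1$ in case (a) and $\Lambda=\ell^{16}$ in case (b). It follows that
\begin{align}
\max_i|f_i|\le2\ell^{16}&\ \Longrightarrow\ \cL\lesssim\Lambda|r|^2,\label{eq:PL}\\
\cL\lesssim n&\ \Longrightarrow\ |r|^2\lesssim n,\quad\sum_i|f_i|\lesssim n,\quad|f_i|\lesssim1\text{ for at least }0.99n\text{ indices}.\label{eq:most}
\end{align}

\section{Main Results}\label{sec:main}

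We first show that the structural matrix is well conditioned whenever $W-W_0$ is evenly spread. We then show that GD produces only such displacements. The convergence theorem follows in Section~\ref{sec:final}.

\subsection{Problem Formulation}

Let $J(W)$ be the Jacobian of $W\mapsto F(X,W)$. The gradient $g=\nabla\cL(W)=J^\top r$ has rows
\begin{equation}\label{eq:grad}
g_j=\frac1{\sqrt m}\sum_i(a_j\cdot r_i)\,\sigma'(w_j\cdot x_i)\,x_i .
\end{equation}
The same formula with $r$ arbitrary shows that $\|J\|\lesssim\|X\|$. We use the following quantities. The first two items are whole-sample versions of definitions in \cite{QGL}.
\begin{itemize}
\item \textbf{Fitting Error and Gradient Norm.} These are $|r|^2$ and $|g|^2$.
\item \textbf{Structural Matrix.} This is $A(W)=JJ^\top\in\R^{nK\times nK}$. The \emph{structural error} is a positive combination of $-\log\lambda_{\min}(A)$, $-\log\lambda_{\max}(A)$ and the logarithm of the condition number. We compare $A$ with
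\[
M=\big(I+XX^\top+\one\one^\top/d\big)\otimes I_K,\qquad |v|_M^2=|v|^2+|X^\top v|^2+|\one^\top v|^2/d .
\]
\item \textbf{Residual Curvature.} For the residual $r$ at $W$, this is
\[
\rho=\frac1{\sqrt m}\max_j\sup_{|w|\le3\sqrt d}\Big\|\sum_i(a_j\cdot r_i)\,\sigma''(w\cdot x_i)\,x_ix_i^\top\Big\| .
\]
\item \textbf{Linear and Nonlinear Parts.} Let $\mu(w)=\E_x\sigma'(w\cdot x)$ and $\Pi=I-\one\one^\top/n$. Define
\[
\beta(W)=\E_x\nabla_xf_W(x)=\frac1{\sqrt m}\sum_j\mu(w_j)a_jw_j^\top,\qquad N(X,W)=\Pi\big(F(X,W)-X\beta(W)^\top\big).
\]
Let $S(W)$ be the $n\times m$ matrix with entries $\sigma'(w_j\cdot x_i)-\mu(w_j)$.
\end{itemize}

Put $\omega=\ell^{14}$ and $\eta=\eps\ell^{46}$. We work in the convex set
\[
\cC=\big\{W:\ \|W\|\le2\omega\sqrt{\max(m,d)},\ \max_j|w_j|\le3\sqrt d\big\}.
\]
Let $W,W'\in\cC$, and let $r,\rho$ be taken at $W$. The definition of $\eps$ gives
\begin{equation}\label{eq:star}
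\sqrt{n/d}\;\|W\|/\sqrt{md}\le2\eps\omega .
\end{equation}
Taylor's formula, applied to each neuron, gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
|\ip r{F(X,W')-F(X,W)-J(W)(W'-W)}|&\le\tfrac12\rho\,|W'-W|^2,\\
\big|\big((J(W')-J(W))^\top r\big)_j\big|&\le\rho\,|w_j'-w_j| .
\end{aligned}
\end{equation}
Since $|\nabla\mu|\lesssim d^{-1/2}$, \eqref{eq:star} also gives
\begin{equation}\label{eq:beta}
\Big|\beta(W)-\beta(W')-\frac1{\sqrt m}\sum_j\mu(w_j')a_j(w_j-w_j')^\top\Big|\lesssim\eps\omega\sqrt{d/n}\,|W-W'| .
\end{equation}
In particular, $\beta$ is $O(1)$-Lipschitz on $\cC$.

\subsection{Structural Error Near the Initialization}

\begin{definition}
A matrix $W$ is \emph{near} $W_0$ if $\Delta=W-W_0$, with rows $\Delta_j$, satisfies
\[
\|\Delta\|\le\omega\sqrt d,\qquad\max_j|\Delta_j|\le\eps\ell^{44}\sqrt d,\qquad\max_{i,j}|\Delta_j\cdot x_i|\le\eta .
\]
\end{definition}

\begin{proposition}\label{prop:static}
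The following statements hold together with probability at least $1-2n^{-2}$.
\begin{enumerate}
\item[(S1)] $\|X\|^2\lesssim n/d$, $\|W_0\|^2\lesssim\max(m,d)$, $\max_j|w_j^0|\le2\sqrt d$, $|F(X,W_0)|^2\lesssim n$, and $cM\preceq A(W_0)\preceq CM$.
\item[(S2)] For all unit $u$, $\sum_i(u\cdot z_i)^2\,1\{|u\cdot z_i|>\ell\}\lesssim d\ell$. There is a constant $C_0$ such that, if $n\ge C_0d$, then for all $\beta\in\R^{K\times d}$ and $\gamma\in\R^K$ at least $0.8n$ indices satisfy $|\beta x_i+\gamma|\ge c|\beta|/\sqrt d$.
\item[(S3)] The map $N(X,\cdot)$ is $O(\ell^3)$-Lipschitz on $\cC$.
\item[(S4)] For all $W$ near $W_0$ and all $v$,
\[
|(J(W)-J(W_0))^\top v|\lesssim\eps\ell^{49}|v|_M,\qquad\|S(W)\|\lesssim\eps\ell^{49}\sqrt{md}.
\]
\item[(S5)] For all $W$ near $W_0$, all $|x|\le1$ and each output coordinate,
\[
|\nabla_xf_{W_0}(x)|\lesssim\ell\sqrt d,\qquad|\nabla_xf_W(x)|\lesssim\omega\sqrt d,\qquad\|\nabla_x^2f_W(x)\|\lesssim\eps\omega^2d .
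\]
\end{enumerate}
\end{proposition}
\begin{proof}
(S1) The first three bounds are standard. Given $X$, the function $|F(X,W_0)|$ is $O(\|X\|)$-Lipschitz in $W_0$, and its second moment is $O(n)$ by (A3). This gives the fourth bound.

Let $H=XX^\top$, and let $\mu_s$ be the normalized Hermite coefficients of $\sigma'$. Then
\[
\bar A:=\E_{W_0}A(W_0)=\sum_{s\ge0}\mu_s^2H^{\circ(s+1)}\otimes\frac1m\sum_ja_ja_j^\top ,
\]
and $\mu_0\mu_1\ne0$ by (A2). By Lemma~\ref{lem:known}(d), $H^{\circ2}$ is within $1/2$ of $I+\one\one^\top/d$ in operator norm. The Schur product theorem gives $H^{\circ3}\preceq2I+H/d\preceq3I$, and then $H^{\circ s}\preceq3I$ for all $s\ge3$. Hence $cM\preceq\bar A\preceq CM$. The matrix $A(W_0)$ is a sum of $m$ independent positive semidefinite matrices of norm $O(n/(md))=O(\eps^2)$. Apply Lemma~\ref{lem:known}(c) to $\bar A^{-1/2}A(W_0)\bar A^{-1/2}$.

(S2) The first claim is in Lemma~\ref{lem:net}. For small $c$ and unit $u$, every slab $\{|u\cdot z+s|<c\}$ has probability at most $0.1$. Slabs have VC dimension $O(d)$. For $n\ge C_0d$, each of these slabs therefore contains at most $0.2n$ inputs, outside a negligible event. Apply this to the longest row of $\beta$.

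(S3) We reduce to $k=\lceil n/d\rceil$ neurons by sampling. Let $I$ be a list of $k$ independent uniform indices in $\{1,\dots,m\}$. For $V\in\R^{m\times d}$, let $V_I$ consist of the corresponding rows. Lemma~\ref{lem:known}(c) gives
\begin{equation}\label{eq:sample}
\E_I\|V_I\|^2\lesssim(k/m)\|V\|^2+\ell\max_j|V_j|^2 .
\end{equation}
Since $k\le2\eps^2\min(m,d)$, this is $O(\ell d)$ for $V\in\cC$.

Fix $W\in\cC$ and put $G_j(z)=\sigma'(w_j\cdot x)-\mu(w_j)$. Let $\kappa_I=C(1+\|W_I\|/\sqrt d)$. As $W_I$ ranges over all $k\times d$ matrices with rows of length at most $3\sqrt d$, the maps $G_I/\kappa_I$ form one deterministic family to which Lemma~\ref{lem:tensor} applies. Averaging its conclusion over $I$ gives
\begin{equation}\label{eq:avg}
\frac1m\sum_j\Big|\sum_iv_i\big(G_j(z_i)x_i-\E[G_j(z)x]\big)\Big|^2\lesssim\ell^5\,\E_I\kappa_I^2\,|v|^2\qquad(v\in\R^n).
\end{equation}
Here $\E_I\kappa_I^2\lesssim\ell$. By the computation in \eqref{eq:beta}, the derivative of $F-X\beta^\top$ in a direction $U$ has rows $m^{-1/2}\sum_ja_jG_j(z_i)\,U_j\cdot x_i$, up to an error of total norm $O(\eps\omega|U|)$. The projection $\Pi$ lets us subtract the common expectation of these rows. The adjoint of the resulting map has norm $O(\ell^3)$ by \eqref{eq:avg}, applied to each output coordinate.

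(S4) Put
\[
b_j(z)=\sigma'(w_j^0\cdot x+[\Delta_j\cdot x]_\eta)-\sigma'(w_j^0\cdot x),
\]
and now let $G_j=b_j-\E b_j$. The clipping is inactive at the data points, and $|b_j|\lesssim\eta$. Because $\sigma''$ and $\sigma'''$ are bounded, $G_I$ is $\kappa_I$-Lipschitz and bounded by $\kappa_I\sqrt k$, where
\[
\kappa_I=C\big(\eta+\eta\|(W_0)_I\|/\sqrt d+\|\Delta_I\|/\sqrt d\big).
\]
By \eqref{eq:sample}, $\E_I\kappa_I^2\lesssim\ell\eta^2$. Lemma~\ref{lem:tensor} applies to the family indexed by the pairs $((W_0)_I,\Delta_I)$, so \eqref{eq:avg} holds again. Now
\[
\sum_iv_ib_j(z_i)x_i=(\E b_j)X^\top v+(\one^\top v)\,\E[G_jx]+\sum_iv_i\big(G_j(z_i)x_i-\E[G_jx]\big),
\]
and $|\E[G_jx]|\lesssim\eta/\sqrt d$. The root mean square over $j$ is therefore $O(\ell^3\eta|v|_M)$. This is the first bound.

For the second bound, write $S(W)_{ij}=S(W_0)_{ij}+G_j(z_i)+e_j$. The error satisfies $|e_j|\lesssim\E(|\Delta_j\cdot x|-\eta)_+\lesssim e^{-c\ell^2}$. The first part of Lemma~\ref{lem:tensor}, averaged over $I$, bounds the norm of the matrix $(G_j(z_i))$ by $C\ell\eta\sqrt{md}$. To bound $S(W_0)$, split $W_0$ into $\lceil m/d\rceil$ blocks of at most $d$ rows. Outside a negligible event, each block has norm $O(\sqrt d)$. Given $W_0$, Lemma~\ref{lem:net} bounds the squared norm of each corresponding block of $S(W_0)$ by $C(n+d\ell)$. Thus $\|S(W_0)\|^2\lesssim\ell n\lceil m/d\rceil\lesssim\ell\eps^2md$.

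(S5) The gradient is $O(\|W\|)$ and the Hessian is $O(\|W\|^2/\sqrt m)$. This settles the case $m\le d$. Suppose $m>d$. For $s=1,2$ and unit $u$, the sum $m^{-1/2}\sum_ja_j\sigma^{(s)}(w_j^0\cdot x)(w_j^0\cdot u)^s$ has mean $O(1)$ and independent subexponential terms. Bernstein's inequality and a net in $(x,u)$ bound it uniformly by $C\ell\sqrt d$.

Passing from $W_0$ to $W$ changes the gradient by $O(\|\Delta\|+\|W_0\|\|\Delta\|/\sqrt m)=O(\omega\sqrt d)$. It changes the Hessian in direction $u$ by at most a constant times
\[
\frac1{\sqrt m}\Big((\|W\|+\|W_0\|)\|\Delta\|+\sum_j\min(|\Delta_j\cdot x|,1)(w_j^0\cdot u)^2\Big).
\]
Split the last sum according to whether $|w_j^0\cdot u|\le\ell$. By Lemma~\ref{lem:net}, it is $O(\ell^2\sqrt m\|\Delta\|+d\ell)$. The total is $O(\omega^2\sqrt d)=O(\eps\omega^2d)$.
\end{proof}

These estimates are uniform in $W$, so they apply to weights that depend on the data. We record two consequences. By (S1) and (S4), every $W$ near $W_0$ lies in $\cC$ and satisfies
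\begin{equation}\label{eq:cond}
cM\preceq A(W)\preceq CM,\qquad|g|\asymp|r|_M .
\end{equation}
Next, let $W,W'\in\cC$, and let $\mathcal I$ be any set of at least $0.9n$ sample indices. Then
\begin{equation}\label{eq:lin}
\sqrt{n/d}\,|\beta(W)-\beta(W')|\lesssim\big|(F(X,W)-F(X,W'))_{\mathcal I}\big|+\ell^3|W-W'| .
\end{equation}
For $n\ge C_0d$, this follows from (S2) and (S3), because the rows of $F-N$ have the form $\beta x_i+\gamma$. For $n<C_0d$, it holds because $\beta$ is $O(1)$-Lipschitz.

\subsection{Non-convex Optimization Mechanism}

Let $\Gamma$ be the group of all permutations of the samples in case (a), and the subgroup that fixes $y$ in case (b). An \emph{instance} is a triple $\xi=(X,W_0,\tilde y)$ with $\tilde y\in\Gamma y$. Probabilities always refer to $\tilde y=y$. The distance $D$ between two instances is given by
\[
D^2=d\,|X-X'|^2+|W_0-W_0'|^2+|\tilde y-\tilde y'|^2 .
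\]
The group $\Gamma$ permutes the rows of $X$ and $\tilde y$ together. An orthogonal matrix $O$ acts by $\xi O=(XO,W_0O,\tilde y)$. The iterate $W_t$ is unchanged by $\Gamma$, and $W_t(\xi O)=W_t(\xi)O$.

\begin{definition}
Step $t$ of an instance is \emph{regular} if the following hold at $W=W_t$:
\begin{enumerate}
\item[(R1)] $W$ is near $W_0$;
\item[(R2)] $\max_i|f_i|\le\ell^{16}$;
\item[(R3)] $\max_i|\nabla_xf_W(x_i)|\le\ell^4\sqrt d$;
\item[(R4)] $\rho\le\eps\ell^{25}(1+|g|/\sqrt n)$.
\end{enumerate}
Let $\cG_t$ be the set of instances that satisfy (S1)--(S5) and whose steps $0,\dots,t-1$ are regular.
\end{definition}

Each $\cG_t$ is invariant under both groups. Put $T=\ell^{18}$ and $t_*=\lfloor T/h\rfloor$. In this subsection $t\le t_*$, and a superscript $(s)$ refers to step $s$.

\subsubsection{Descent}

\begin{proposition}\label{prop:descent}
On $\cG_t$, we have $\cL(W_s)\lesssim n$ for all $s\le t$, and
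\[
\sum_{s<t}h|r^{(s)}|^2\lesssim n,\qquad\sum_{s<t}h\rho^{(s)}\lesssim\eps\ell^{43},\qquad|W_t-W_0|\lesssim\sqrt n .
\]
\end{proposition}
\begin{proof}
Suppose $\max_i|f_i|\le2\ell^{16}$ at $W$, and let $F^+=F(X,W-hg)$. Smoothness gives
\[
\cL(W-hg)\le\cL(W)+\ip r{F^+-F}+\tfrac12|F^+-F|^2 .
\]
Here $|F^+-F|\lesssim\|X\|h|g|$. By Taylor's formula, $\ip r{F^+-F}\le-h|g|^2+Cm^{-1/2}\ell^{16}\|X\|^2h^2|g|^2$. For small $c_*$, it follows that
\begin{equation}\label{eq:descent}
\cL(W-hg)\le\cL(W)-\tfrac h2|g|^2 .
\end{equation}
Since $\cL(W_0)\lesssim n$, we get $\cL(W_s)\lesssim n$ and $\sum_{s<t}h|g^{(s)}|^2\lesssim n$. The first two displayed claims follow from \eqref{eq:cond}, (R4) and the Cauchy--Schwarz inequality.

By (S1), there is a matrix $U$ with $J(W_0)U=\tilde y-F(X,W_0)$ and $|U|^2\lesssim n$. Let $V_s=W_s-W_0-U$. Both parts of \eqref{eq:taylor}, with $W=W_s$ and $W'=W_0$, give
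\[
\ip{g^{(s)}}{V_s}\ge\ip{r^{(s)}}{F(X,W_s)-\tilde y}-C\rho^{(s)}(|V_s|^2+n).
\]
The first term on the right is nonnegative. Hence
\[
|V_{s+1}|^2+n\le(1+Ch\rho^{(s)})(|V_s|^2+n)+h^2|g^{(s)}|^2 .
\]
Iterating gives $|V_t|^2\lesssim n$.
\end{proof}

A displacement of norm $\sqrt n$ could still change every preactivation of one input by a large amount when $m\ll n$. The next two propositions rule this out.

\subsubsection{Stability}

\begin{proposition}\label{prop:stable}
On $\cG_t$, the map $\xi\mapsto W_t$ is $O(\ell^{13})$-Lipschitz. Each row of $W_t-W_0$ is $O(\eps\ell^{43})$-Lipschitz and has length $O(\eps T\sqrt n)$.
\end{proposition}
\begin{proof}
By \eqref{eq:grad} and \eqref{eq:most}, $|g_j^{(s)}|\lesssim\eps\sqrt n$. This gives the bound on the length. Together with Proposition~\ref{prop:descent}, it also gives both Lipschitz bounds for pairs at distance $D>\sqrt n$.

Let $\xi,\xi'\in\cG_t$ have distance $D\le\sqrt n$, and fix a step $s<t$. Primes refer to $\xi'$, and $\delta$ denotes an unprimed quantity minus its primed version. Put
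\[
E=|\delta W|,\qquad Q=\sum_i\ip{\phi(f_i)-\phi(f_i')}{f_i-f_i'},\qquad\nu=|r'|/\sqrt n\lesssim1 .
\]
By \eqref{eq:smooth}, $|\delta r|\le\sqrt Q+D$. By (R2), all $|r_i|$ and $|r_i'|$ are $O(\ell^{16})$.

\emph{Step 1: the size of $\delta g$.} In \eqref{eq:grad}, replace in turn $w_j$, then $r$, then the $x_i$ inside $\sigma'$, and then the remaining $x_i$ by their primed versions. Using \eqref{eq:taylor} for the first replacement, we get
\begin{equation}\label{eq:dgj}
|\delta g_j|\le\rho|\delta w_j|+C\sqrt{\frac n{md}}\Big(\sqrt Q+D+\ell^{16}|\delta X\,w_j'|\Big).
\end{equation}
We have $\sum_j|\delta X\,w_j'|^2\le\|W'\|^2D^2/d$. By \eqref{eq:star},
\begin{equation}\label{eq:dg}
|\delta g|^2\lesssim\rho^2E^2+(n/d)(Q+D^2).
\end{equation}

\emph{Step 2: the main part of $\ip{\delta g}{\delta W}$.} Define
\[
e=F(X,W)-F(X,W'),\quad e'=F(X',W)-F(X',W'),\quad P=F(X,W')-F(X',W').
\]
Then $e=\delta F-P$. Applying \eqref{eq:taylor} to each instance gives
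\begin{equation}\label{eq:split}
\ip{\delta g}{\delta W}\ge\ip{\delta r}{\delta F}-\ip{\delta r}P+\ip{r'}{e-e'}-\tfrac12(\rho+\rho')E^2 .
\end{equation}
In case (a), $|\delta F|^2\le BQ$. In case (b), $\delta q=0$. In both cases,
\[
\ip{\delta r}{\delta F}=Q-\ip{\delta q}{\delta F}\ge Q-CD\sqrt Q .
\]
By (R3) and (S5) for $\xi'$,
\begin{equation}\label{eq:P}
|P_i|\le\ell^4|\delta z_i|+C\eps\omega^2|\delta z_i|^2 .
\end{equation}
Therefore $|\ip{\delta r}P|\lesssim\ell^4D|\delta r|+\ell^{16}\eps\omega^2D^2\lesssim\ell^4D(\sqrt Q+D)$.

\emph{Step 3: the mixed term.} We have
\[
\ip{r'}{e-e'}=\frac1{\sqrt m}\sum_{i,j}(a_j\cdot r_i')\big[\sigma(w_j\cdot x_i)-\sigma(w_j'\cdot x_i)-\sigma(w_j\cdot x_i')+\sigma(w_j'\cdot x_i')\big].
\]
The bracket is the average of
\[
\sigma'(w\cdot x)\,\delta w_j\cdot\delta x_i+\sigma''(w\cdot x)(\delta w_j\cdot x)(w\cdot\delta x_i)
\]
over the segments $w\in[w_j',w_j]$ and $x\in[x_i',x_i]$. Put
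\[
\alpha_{ij}=|\delta w_j\cdot x_i|+|\delta w_j\cdot x_i'|,\qquad\chi_{ij}=|w_j\cdot\delta x_i|+|w_j'\cdot\delta x_i| .
\]
Then $|w\cdot x-w_j'\cdot x_i'|\le\alpha_{ij}+\chi_{ij}$ and $|\delta w_j\cdot\delta x_i|\le\min(\alpha_{ij},\chi_{ij})$. The bracket therefore equals
\[
\big(\mu(w_j')+S_{ij}'\big)\,\delta w_j\cdot\delta x_i+O(\alpha_{ij}\chi_{ij}).
\]
We bound the three resulting sums. Since $|\alpha|\lesssim\sqrt{n/d}\,E$ and $|\chi|\le(\|W\|+\|W'\|)D/\sqrt d$, the remainders contribute $O(\ell^{16}\eps\omega ED)$ by \eqref{eq:star}. By (S4), the terms with $S'$ contribute
\[
O\big(\ell^{16}\|S'\|ED/\sqrt{md}\big)=O(\eps\ell^{65}ED).
\]
The terms with $\mu$ sum to the inner product of $m^{-1/2}\sum_j\mu(w_j')a_j\delta w_j^\top$ and $r'^\top\delta X$. By \eqref{eq:beta}, its absolute value is at most $\nu D(\sqrt{n/d}\,|\delta\beta|+C\eps\omega E)$.

The factor $\sqrt{n/d}$ is large, and we absorb it using $Q$. By \eqref{eq:most} and $D^2\le n$, there is a set $\mathcal I$ of at least $0.97n$ indices on which $|f_i|,|f_i'|\lesssim1$ and $|\delta z_i|\le10$. Strong convexity of $\Omega^*$ on bounded sets gives $|(\delta F)_{\mathcal I}|\lesssim\sqrt Q$, and \eqref{eq:P} gives $|P_{\mathcal I}|\lesssim\ell^4D$. Hence \eqref{eq:lin} yields $\sqrt{n/d}\,|\delta\beta|\lesssim\sqrt Q+\ell^4D+\ell^3E$. Since $\eps\ell^{65}\le T^{-1/2}$,
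\[
|\ip{r'}{e-e'}|\lesssim T^{-1/2}ED+\nu D\big(\sqrt Q+\ell^4D+\ell^3E\big).
\]

\emph{Step 4: iteration.} Let $\theta=\rho+\rho'+\nu^2+1/T$. Insert Steps 2 and 3 in \eqref{eq:split} and apply Young's inequality. This gives
\[
\ip{\delta g}{\delta W}\ge Q/2-C\ell^8D^2-C\theta E^2 .
\]
Expand $|\delta W-h\,\delta g|^2$ and use \eqref{eq:dg}, $h\rho\le1$ and $hn/d\le c_*$. For small $c_*$,
\[
(E^{(s+1)})^2+\tfrac h2Q^{(s)}\le(1+Ch\theta^{(s)})(E^{(s)})^2+Ch\ell^8D^2 .
\]
Proposition~\ref{prop:descent} gives $\sum_{s<t}h\theta^{(s)}\lesssim1$, and $E^{(0)}\le D$. Therefore
\[
(E^{(t)})^2+\sum_{s<t}hQ^{(s)}\lesssim\ell^8TD^2=\ell^{26}D^2 .
\]
This is the first claim. For the rows, sum \eqref{eq:dgj} over the steps and use $|\delta X\,w_j'|\le3D$:
\[
|\delta\Delta_j^{(t)}|\le\sum_{s<t}h\rho^{(s)}\big(D+|\delta\Delta_j^{(s)}|\big)+C\eps\big(\sqrt T\ell^{13}+T\ell^{16}\big)D .
\]
The same inequality holds at all earlier steps. Gr\"onwall's inequality and Proposition~\ref{prop:descent} give $|\delta\Delta_j^{(t)}|\lesssim\eps\ell^{43}D$.
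\end{proof}

The proposition compares any two instances of $\cG_t$, with no assumption on the instances between them. This is what allows Kirszbraun's theorem to be applied.

\subsubsection{Symmetry}

\begin{lemma}\label{lem:sym}
Let $\cG$ be a set of instances that is invariant under both groups, with $\Prob(\cG)\ge1/2$.
\begin{enumerate}
\item[(a)] Let $V$ be a matrix-valued $\kappa$-Lipschitz map on $\cG$ with $|V|\le R$. Suppose that $V(\xi O)=V(\xi)$ for all $O$, or that $V(\xi O)=V(\xi)O$ for all $O$. Then $V$ has an extension $\hat V$ to all instances with the same three properties. In the second case, $\|V\|\lesssim R/\sqrt d+\kappa\sqrt d$ on $\cG$, outside a negligible event.
\item[(b)] Let $u_1,\dots,u_n$ be real $\kappa$-Lipschitz functions on $\cG$ that $\Gamma$ permutes along with the samples. If $\sum_i|u_i|\le nR$ on $\cG$, then $\max_i|u_i|\lesssim R+\kappa\ell$ on $\cG$, outside a negligible event.
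\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a Kirszbraun extension and project it onto the ball of radius $R$. Call the result $\bar V$. Let $\hat V(\xi)$ be the Haar average of $\bar V(\xi O)$ in the first case, and of $\bar V(\xi O)O^\top$ in the second. In the second case, rotational invariance gives $\E|\hat Vu|^2=\E|\hat V|^2/d\le R^2/d$ for each unit vector $u$. Apply Lemma~\ref{lem:known}(a) to $|\hat Vu|$, for $u$ in a $1/2$-net of the sphere of size at most $5^d$.

(b) Put $\hat u_i(\xi)=\inf_{\xi'\in\cG}\{u_i(\xi')+\kappa D(\xi,\xi')\}$. These are $\kappa$-Lipschitz extensions, and $\Gamma$ permutes them. Let $\bar u_i(\tilde y)$ be the mean of $\hat u_i$ over $(X,W_0)$. Outside a negligible event, $|\hat u_i-\bar u_i(y)|\le\kappa\ell$ for all $i$. Some instance in $\cG$ has this property, so $\sum_i|\bar u_i(y)|\le n(R+\kappa\ell)$.

Every orbit of $\Gamma$ on the indices has at least $n/B$ elements. The orbit of $i$ thus contains an index $i'$ with $|\bar u_{i'}(y)|\le B(R+\kappa\ell)$. The transposition $\pi$ of $i$ and $i'$ lies in $\Gamma$, and $\bar u_i(y)=\bar u_{i'}(\pi y)$. This differs from $\bar u_{i'}(y)$ by at most $\kappa|\pi y-y|\lesssim\kappa\ell$.
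\end{proof}

\begin{proposition}\label{prop:induct}
If $t\le t_*$ and $\Prob(\cG_t)\ge3/4$, then $\cG_t\setminus\cG_{t+1}$ is negligible, uniformly in $t$.
\end{proposition}
\begin{proof}
We verify the conditions at $W=W_t$ in order. After each one, we pass to the subset of $\cG_t$ on which it holds. These subsets are invariant and have probability at least $1/2$. Each bound below is smaller than the required one by a factor $O(1/\ell)$, so constants do not accumulate over the steps.

(R1) Apply Lemma~\ref{lem:sym}(a) to $\Delta=W_t-W_0$ and to each of its rows, using Propositions~\ref{prop:descent} and~\ref{prop:stable}. Since $n\le d^2$, we get $\|\Delta\|\lesssim\ell^{13}\sqrt d$ and $|\Delta_j|\lesssim\eps\ell^{43}\sqrt d$. For fixed $j$, the functions $u_i=\Delta_j\cdot x_i$ are then $O(\eps\ell^{44})$-Lipschitz. They satisfy $\sum_i|u_i|\le\sqrt n\|X\||\Delta_j|\lesssim n\eps\ell^{44}$. Lemma~\ref{lem:sym}(b) gives $|\Delta_j\cdot x_i|\lesssim\eps\ell^{45}$.

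(R2) By Proposition~\ref{prop:stable} and (S5), each $|f_i|$ is $O(\ell^{14})$-Lipschitz. By \eqref{eq:most} and Lemma~\ref{lem:sym}(b), $\max_i|f_i|\lesssim\ell^{15}$.

(R3) By (S5), $|\beta(W_0)|\lesssim\ell\sqrt d$. Apply \eqref{eq:lin} to $W$ and $W_0$, on the indices where \eqref{eq:most} bounds both outputs. This gives
\begin{equation}\label{eq:betasize}
|\beta(W)|\lesssim\ell^3\sqrt d .
\end{equation}
The difference $\nabla_xf_W(x_i)-\nabla_xf_{W_0}(x_i)$ equals
\[
\frac1{\sqrt m}\sum_ja_j\Big[\mu(w_j)\Delta_j+S(W)_{ij}\Delta_j+\big(\sigma'(w_j\cdot x_i)-\sigma'(w_j^0\cdot x_i)\big)w_j^0\Big]^\top .
\]
The first of the three sums is $O(\ell^3\sqrt d)$, by \eqref{eq:beta} and \eqref{eq:betasize}. The Euclidean norms over $i$ of the other two are $O(\|S(W)\||\Delta|/\sqrt m)$ and $O(\|X\||\Delta|\|W_0\|/\sqrt m)$. Both are $O(\sqrt{nd})$, by (S4) and \eqref{eq:star}. Thus $u_i=|\nabla_xf_W(x_i)|/\sqrt d$ satisfies $\sum_iu_i\lesssim\ell^3n$.

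On $\cC$, the Lipschitz constant of $u_i$ in $W$ is $O(d^{-1/2}+\sup_{\cC}\|W\|/\sqrt{md})=O(\eps\omega)$. By (S5), its Lipschitz constant in $z_i$ is $O(\eps\omega^2)$. So $u_i$ is $1$-Lipschitz in $\xi$, and Lemma~\ref{lem:sym}(b) gives $\max_iu_i\lesssim\ell^3$.

(R4) Write $f_i=\beta x_i+\gamma_*+N_i$, where $\beta=\beta(W)$ and $N=N(X,W)$. By (R2) and \eqref{eq:betasize}, $|\gamma_*|\lesssim\ell^{16}$ and $|N|\lesssim\ell^{16}\sqrt n$. The map $\xi\mapsto N$ is invariant under rotations. It is $O(\ell^{16})$-Lipschitz, by (S3), (S5) and Proposition~\ref{prop:stable}. Let $\hat N$ be its extension from Lemma~\ref{lem:sym}(a). For deterministic $\gamma$ with $|\gamma|\lesssim\ell^{16}$, put
\[
r_i^\circ(\gamma)=\phi(\gamma+\hat N_i)-q_i .
\]
Then $|r^\circ(\gamma)|\lesssim\ell^{16}\sqrt n$ for every instance. Consider the two kinds of test functions
\[
\psi(z)=[u\cdot z]_\ell\qquad\text{and}\qquad\psi(z)=\sigma''(w\cdot x)\,[u\cdot z]_\ell^2,\qquad|u|=1,\ |w|\le3\sqrt d .
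\]
Their values and Lipschitz constants are $O(\ell^2)$. Hence
\[
\Psi_{\gamma,\psi}=\sum_ir_i^\circ(\gamma)\,\big(\psi(z_i)-\E\psi\big)
\]
is $O(\ell^{18}\sqrt n)$-Lipschitz in $\xi$. Its mean is zero, because a Haar rotation of the instance fixes $r^\circ(\gamma)$ and makes each $z_i$ uniform. Apply Lemma~\ref{lem:known}(a) on a net in $(\gamma,u,w)$. Outside a negligible event,
\begin{equation}\label{eq:Psi}
\sup_{\gamma,\psi}|\Psi_{\gamma,\psi}|\lesssim\ell^{19}\sqrt{nd}.
\end{equation}

We may now take $\gamma=\gamma_*$, so that $r_i^\circ=\phi(f_i-\beta x_i)-q_i$. Put $Y=\ell^{19}\sqrt n+|r|_M$. We claim that
\begin{equation}\label{eq:close}
|r-r^\circ|\lesssim\ell^3\sqrt{d/n}\;Y .
\end{equation}
Let $\tau=|\beta|/\sqrt d\lesssim\ell^3$. Then $|r-r^\circ|\le|X\beta^\top|\lesssim\sqrt n\,\tau$, which proves the claim if $n<C_0d$.

Suppose $n\ge C_0d$. Use \eqref{eq:Psi} for the first kind of test function, which has mean zero, and remove the clipping by (S2) and the Cauchy--Schwarz inequality. This gives $|X^\top r^\circ|\lesssim\ell^{19}\sqrt n$. By (S2) and \eqref{eq:most}, at least $n/2$ indices have $|f_i|\lesssim1$ and $|\beta x_i|\gtrsim\tau$. Monotonicity of $\phi$ and \eqref{eq:mono} then give
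\[
n\min(\tau^2,\tau)\lesssim\sum_i\ip{r_i-r_i^\circ}{\beta x_i}\le|\beta|\,|X^\top(r-r^\circ)|\lesssim\tau\sqrt d\,Y .
\]
Thus $\tau\lesssim\ell^3\min(\tau,1)\lesssim\ell^3\sqrt d\,Y/n$, and \eqref{eq:close} follows.

For a test function of the second kind, \eqref{eq:Psi} and \eqref{eq:close} give
\[
\Big|\sum_ir_i\psi(z_i)\Big|\le|\Psi_{\gamma_*,\psi}|+C\ell^2\sqrt n\,|r-r^\circ|+C\ell^2|\one^\top r|\lesssim\ell^5\sqrt d\,Y .
\]
By (R2) and (S2), removing the clipping adds $O(\ell^{17}d)=O(\sqrt d\,Y)$. Since $(u\cdot z_i)^2=d(u\cdot x_i)^2$, we conclude with \eqref{eq:cond} that
\[
\rho\lesssim\ell^5Y/\sqrt{md}\lesssim\eps\ell^{24}\big(1+|g|/\sqrt n\big).\qedhere
\]
\end{proof}

This proposition takes the place of a gradient independence condition. The residual depends on all the inputs and weights. Its nonlinear part is nevertheless stable and invariant under rotations, and so it cannot align with any one direction of the input space.

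\subsection{Parameter Number and Global Convergence}\label{sec:final}

\begin{theorem}\label{thm:main}
There are positive constants $c_*,c,C,n_0$, depending only on $B,K,\sigma,\Omega$, with the following property. Assume (A1)--(A4) and $n\ge n_0$. With probability at least $1-1/n$ over $(X,W_0)$, the following hold for every $t\ge0$.
\begin{enumerate}
\item The structural matrix satisfies $cM\preceq A(W_t)\preceq CM$ and
\[
\big\|A(W_0)^{-1/2}A(W_t)A(W_0)^{-1/2}-I\big\|\le C\log^{49}n\,\sqrt{\frac n{d\min(m,d)}}\,.
\]
\item We have $\lambda_{\min}(A(W_t))\ge c$ and $\lambda_{\max}(A(W_t))\le Cn/d$. Consequently,
\[
c\,\frac dn\,|\nabla\cL(W_t)|^2\le\sum_{i=1}^n\big|\phi(f_{W_t}(x_i))-q_i\big|^2\le C\,|\nabla\cL(W_t)|^2 .
\]
\item With $\Lambda=1$ in case (a) and $\Lambda=\log^{16}n$ in case (b),
\[
\cL(W_t)\le Cn\,(1-ch/\Lambda)^t,\qquad|W_t-W_0|\le C\sqrt n .
\]
\end{enumerate}
Moreover, $W_t$ converges to a global minimizer $W_\infty$, and $\phi(f_{W_\infty}(x_i))=q_i$ for all $i$.
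\end{theorem}
\begin{proof}
We have $\Prob(\cG_0)\ge1-2n^{-2}$ and $t_*\le Tn^B$. Induction with Proposition~\ref{prop:induct} gives $\Prob(\cG_{t_*+1})\ge1-1/n$. We work on this event. For $t\le t_*$, (S4) gives
\begin{equation}\label{eq:relative}
|(J(W_t)-J(W_0))^\top v|\lesssim\eps\ell^{49}|v|_M\qquad\text{for all }v.
\end{equation}
With (S1), this implies claims 1 and 2. By \eqref{eq:PL} and \eqref{eq:descent},
\begin{equation}\label{eq:contract}
\cL(W_{t+1})\le(1-ch/\Lambda)\,\cL(W_t).
\end{equation}
Together with Proposition~\ref{prop:descent}, this proves claim 3 for $t\le t_*$. Since $T/\Lambda\ge\ell^2$, it also gives $\cL(W_{t_*})\lesssim ne^{-c\ell^2}$.

For later steps, consider the ball $|W-W_{t_*}|\le1$. On this ball, $\max_i|f_i|\le2\ell^{16}$. Formula \eqref{eq:grad} also gives $\|J(W)-J(W_{t_*})\|\lesssim\|X\|/\sqrt m\lesssim\eps$. Thus \eqref{eq:relative} and \eqref{eq:contract} hold as long as $W_t$ is in the ball. Each step has length $h|g|\lesssim h\sqrt{(n/d)\cL(W_t)}$. The steps from $t_*$ up to and including a first exit would therefore have total length at most
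\[
C\Lambda\sqrt{(n/d)\,\cL(W_{t_*})}<1 .
\]
So no exit occurs, and the three claims hold for all $t$. The path has finite length, and its limit has zero loss.
\end{proof}

For fixed $K$, the number of parameters cannot be reduced by more than the logarithmic factor. If $md<nK$, then $A(W)$ is singular for every $W$. The range of $W\mapsto F(X,W)$ also has Lebesgue measure zero in that case, so almost every target $y$ is almost surely impossible to fit.

For the squared loss with $h=c_*d/n$, the mean loss falls below $\delta$ after $O((n/d)\log(2/\delta))$ steps. This is the rate that \cite{OS} obtain with $md\gtrsim n^2$ parameters. Claim 2 bounds the structural error by $O(1+\log(n/d))$ throughout training, and it does so for the matrix that governs the gradient GD actually follows.

\section{Conclusion}\label{sec:conclusion}

For smooth two-layer networks on random inputs, $n\,\mathrm{polylog}\,n$ parameters are enough to keep the structural matrix well conditioned during training and to drive the loss to zero. Neither gradient independence nor an enlarged output scale is needed. Small residual curvature makes GD stable, and stability combined with symmetry keeps the residual curvature small.

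The result has limits. It is asymptotic, and we have not tried to reduce the exponent $150$. It concerns full-batch GD on one hidden layer, whereas the conditional bounds of \cite{QGL} apply to any architecture. It does not cover ReLU, odd activations, or cross-entropy with unsmoothed labels. The symmetry argument requires spherical inputs and labels chosen independently of them. Whether $md\ge Cn$ suffices, and what happens for labels that depend on the inputs, are not settled here.

\end{document}
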